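# Beyond Soft Top-$k$: Smooth Set Losses and a Central Limit Theorem for Point Clouds

Claude

*Autonomous unpublished manuscript*

## Abstract

Soft top-$k$ replaces an order statistic of $n$ scores by a smooth function. When each item also carries a payload, the input is an unordered cloud of $n$ points in $\mathbb R^D$, and for $D\ge2$ there is no sorting operation to relax. We prove that, for fixed $D$, every permutation-invariant loss that is 1-Lipschitz in the maximum norm has a smooth surrogate with error $O(t\log n)$ whose Hessian entries have total absolute value $O(\sqrt M/t)$. Here $t$ is the temperature and $M$ is the number of cubes of side $t$ needed to cover the input. The proof is an existence argument built on the kernel-noised mixture of Fast LapSum. We deduce a central limit theorem for whole clouds. Consider a normalized sum of $N$ independent centered clouds, with arbitrary covariance, whose maximum norms have average fourth moment at most one. It can be coupled with its Gaussian counterpart so that, after relabelling, the expected largest displacement of a point is $O(N^{-1/(D+4)}\log^{3/2}n)$. Without relabelling, the error can remain constant with only $n\le4N$ points. The exponent $1/(D+4)$ is optimal under this moment assumption, and the power of $M$ is optimal as well.

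## 1 Introduction

Selection layers act on large unordered collections. A token has a routing score and a value, a Gaussian primitive has an importance score and a position, and a candidate has one estimate used to select it and another used to evaluate it. The result depends on which payloads accompany which scores, but not on how the items are numbered.

For scores alone, a good relaxation is available. With $\sigma$ the Laplace CDF, LapSum (Struski et al., 2025) outputs the mask
$$
p_i=\sigma\Big(\frac{r_i-b}{t}\Big),\qquad \sum_{i=1}^n p_i=k, \tag{1}
$$
and Fast LapSum (Antczak et al., 2026) computes it for millions of scores. Its solver exploits the fact that the threshold $b$ depends only on the law of a randomly chosen score plus Laplace noise.

We ask how far this principle extends. Can every loss on an unordered collection be smoothed without its curvature growing polynomially with $n$? And if the items are estimated from $N$ samples, with $N$ far smaller than $n$, do means and covariances determine the law of what a selection layer sees? The questions are linked, because the sum of absolute Hessian entries controls how an expected loss responds to errors in the noise covariance. We answer both for Lipschitz losses on items of fixed dimension $D$.

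The closest earlier results concern the maximum (Chernozhukov et al., 2013; 2026) or the $k$ largest scalar coordinates, at a cost polynomial in $k$ (Ding et al., 2025). Here all $n$ points are matched at once, together with their payloads. Our contributions are:

- **A smooth surrogate for every Lipschitz set loss.** Its error is $O(t\log n)$, as for log-sum-exp. Its curvature is governed by the number of occupied cells, however many items they contain (Theorem 1).
- **A central limit theorem in bottleneck distance.** Under a $q$-th moment bound on the maximum norm, $2<q\le4$, the error is polylogarithmic in $n$ for every covariance (Theorem 2). The bound also depends on how many unit cubes cover the mean.
- **Matching lower bounds.** The power of the cell count and the exponents in the limit theorem are optimal for every $D$ and every such $q$ (Theorem 3).

## 2 Related Work

**Differentiable Selection and Optimal Smoothing.** Relaxations based on transport (Xie et al., 2020), projection (Blondel et al., 2020) and kernel sums (Struski et al., 2025) each target particular ordering operations. For the maximum, the trade-off between accuracy and smoothness is known up to constants (Epasto et al., 2020; Samakhoana and Grimmer, 2025). We treat all Lipschitz permutation-invariant losses, without convexity.

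**High-Dimensional Gaussian Approximation.** Chernozhukov et al. (2013) showed that maxima are approximately Gaussian at sample sizes polylogarithmic in the dimension. Sharp or nearly sharp rates over rectangles are now known for unrestricted covariance (Chernozhukov et al., 2026; Lopes and Masini, 2026). For the $k$-th largest coordinate, Kozbur (2021) proved anti-concentration, and Ding et al. (2025) obtained an error in probability of order $k^2(\log^5(nN)/N)^{1/4}$. These results use a different metric from ours and do not match whole clouds. Couplings that preserve labels (Eldan et al., 2020; Cattaneo et al., 2026) have errors polynomial in the dimension, which Theorem 3(d) shows to be unavoidable.

**Where the Tools Come From.** Lemma 1 combines the envelopes of Lasry and Lions (1986), the semiconvex-envelope argument of Azagra and Mudarra (2021), and Lions' lifting of laws to random variables (Cardaliaguet, 2013). Lemma 2 uses the flow construction of Moser (1965). The square root in Theorem 1 comes from an inequality of Littlewood (1930). Lemma 3 draws on martingale embeddings (Eldan et al., 2020) and multiplier comparisons (Chernozhukov et al., 2022). Our main step is to use Laplace mixtures to turn smoothness under displacement into smoothness in a small number of mixture weights.

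## 3 Background: From the LapSum Threshold to Set Losses

Fix $D\ge1$. A *cloud* is $x=(x_1,\dots,x_n)\in(\mathbb R^D)^n$, also viewed as a vector with $nD$ coordinates. We write $|\cdot|$ for the maximum norm on $\mathbb R^D$. For other vectors and matrices, $\|\cdot\|$ is the largest absolute entry and $\|\cdot\|_1$ is the sum of absolute entries. Put $\ell=2+\log n$. Positive constants $C,c$ depend only on $D$ and may change between lines.

The *bottleneck distance* is
$$
d_B(x,y)=\min_{\pi}\max_i|x_i-y_{\pi(i)}|,
$$
where $\pi$ ranges over permutations. A *set loss* is a function $F$ with $|F(x)-F(y)|\le d_B(x,y)$. Equivalently, $F$ is permutation-invariant and 1-Lipschitz for $\|\cdot\|$. Examples include the threshold in (1), the distance from a query to its $k$-th nearest item, the optimal radius of a balanced clustering, and Wasserstein distances to a reference cloud.

Let $M_t(x)$ be the least number of closed axis-parallel cubes of side $t$ that cover the points of $x$. For integrable random clouds, define
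$$
\mathcal W(U,U')=\inf \mathbb E\,d_B(U,U')=\sup_F\big(\mathbb EF(U)-\mathbb EF(U')\big). \tag{2}
$$
The infimum is over couplings and the supremum is over set losses. Their equality is Kantorovich–Rubinstein duality.

In Fast LapSum, $b$ is read as the $(1-k/n)$-quantile of $r_I+\varepsilon$, where $I$ is a uniform index and $\varepsilon$ is independent Laplace noise. We use the same mixture in $\mathbb R^D$, with density
$$
f(y)=2^{-D}\exp\Big(-\sum_{\alpha=1}^D|y_\alpha|\Big).
$$
The properties we need are
$$
|\partial_\alpha f|\le f\ \text{ a.e.},\qquad f(y+z)\le e^Df(y)\ \text{ for }|z|\le1. \tag{3}
$$

## 4 Smoothing Every Set Loss

**Theorem 1 (Smooth surrogates).** *For every set loss $F$ and every $t>0$, there is a permutation-invariant $G\in C^\infty$ such that, for all clouds $x$,*
$$
|G(x)-F(x)|\le C\ell t,\qquad \|\nabla G(x)\|_1\le C,\qquad \|\nabla^2G(x)\|_1\le \frac{C\sqrt{M_t(x)}}{t}.
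$$

For a cloud in a unit cube and $t\le1$, the last bound is $Ct^{-1-D/2}$, independently of $n$. Replacing $F(x)$ by $F(tx)/t$ reduces the theorem to $t=1$, which we assume in this section.

### 4.1 Smoothing on the Space of Laws

Let $\mathbb B=L_\ell([0,1];\mathbb R^D)$, with norm $\|U\|_{\mathbb B}=(\mathbb E\sum_\alpha|U_\alpha|^\ell)^{1/\ell}$. Since $n^{1/\ell}\le e$, this norm detects the displacement of a single item among $n$. Write $\nu_x$ for the empirical law of $x$, and denote second differences by
$$
\Box_Vw(U)=w(U+V)+w(U-V)-2w(U).
$$

**Lemma 1.** *For every set loss $F$ there is an $e$-Lipschitz function $w:\mathbb B\to\mathbb R$ that depends only on the law of its argument and satisfies*
$$
|\Box_Vw(U)|\le2\|V\|_{\mathbb B}^2,\qquad |w(\nu_x)-F(x)|\le2\ell
$$
*for all $U,V\in\mathbb B$ and all clouds $x$.*

The proof is in Appendix A. We apply $w$ to random variables, laws and densities interchangeably.

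### 4.2 Laplace Mixtures: Turning Weights into Displacements

Lemma 1 controls $w$ when points move. We need control when mixture weights change. For Laplace mixtures, a transfer of weight between nearby centers can be realized by moving points with bounded velocity and acceleration.

**Lemma 2.** *Let $\rho$ be a finite probability mixture of translates of $f$. For $j=1,\dots,m$, let $\lambda_j>0$ and $|c_j-c_j'|\le1$, and suppose that*
$$
\sum_j\lambda_jf(\cdot-c_j)\le(3e)^D\rho. \tag{4}
$$
*For $a\in\mathbb R^m$ with $\|a\|\le r_0:=\frac12(3e^2)^{-D}$, put*
$$
\rho_a=\rho+\sum_ja_j\lambda_j\big(f(\cdot-c_j')-f(\cdot-c_j)\big).
$$
*Then $\rho_a$ is a probability density, and $h(a)=w(\rho_a)$ satisfies*
$$
|h(a)-h(a')|\le C\|a-a'\|,\qquad |\Box_zh(a)|\le C\|z\|^2
$$
*whenever all arguments lie in this cube.*

The constants do not depend on $m$ or on how small the weights are. Appendix B gives the proof.

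### 4.3 One Group of Variables per Occupied Cell

Fix a smooth $\varphi\ge0$ supported in $[-1,1]^D$ with $\sum_{c\in\mathbb Z^D}\varphi(\cdot-c)=1$. Define
$$
\rho^x=\frac1n\sum_{i=1}^n\sum_{c\in\mathbb Z^D}\varphi(x_i-c)f(\cdot-c),\qquad G_0(x)=w(\rho^x). \tag{5}
$$
The density $\rho^x$ describes a random item that is randomly rounded to the lattice and then perturbed by Laplace noise.

Near a given cloud, $\rho^x$ varies in only $O(M_1(x))$ directions of the form allowed by Lemma 2. A bounded quadratic form on an $m$-dimensional cube has coefficients of total size $O(\sqrt m)$. These two facts give the curvature bound. Appendix C carries out the argument and obtains $G$ by mollifying $G_0$.

## 5 Gaussian Limits: Matching the Whole Cloud

### 5.1 The Central Limit Theorem

Let $X_1,\dots,X_N$ be independent centered random clouds. Put $S=N^{-1/2}\sum_aX_a$, and let $Z$ be centered Gaussian with the same covariance. The points within each $X_a$ may be arbitrarily dependent and need not be exchangeable.

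**Theorem 2 (Central limit theorem for clouds).** *Let $2<q\le4$ and assume*
$$
\frac1N\sum_{a=1}^N\mathbb E\|X_a\|^q\le1. \tag{6}
$$
*For every deterministic cloud $\mu$ with $M_1(\mu)\le K$,*
$$
\mathcal W(\mu+S,\mu+Z)\le C\ell^{3/2}\Big(\frac KN\Big)^{\gamma},\qquad \frac1\gamma=D+\frac{2q}{q-2}.
$$
*In particular, for $q=4$ and $\mu=0$ the bound is $C\ell^{3/2}N^{-1/(D+4)}$.*

In the last case, $N\gg\ell^{3(D+4)/2}$ samples suffice. The parameter $K$ also accommodates $K$ classes of items placed far apart. The same method handles an estimated covariance.

**Proposition 1 (Comparison and bootstrap).** *Let $M_1(\mu)\le K$.*

*(a) If centered Gaussian clouds $Z,Z'$ have coordinate variances at most one and covariances differing entrywise by at most $\Delta\le1$, then*
$$
\mathcal W(\mu+Z,\mu+Z')\le C\ell^{3/2}(K\Delta^2)^{1/(D+4)}.
$$

*(b) Assume (6) with $q=4$. Let $Z^*=N^{-1/2}\sum_ag_a(X_a-\bar X)$, where $\bar X$ is the sample mean and the $g_a$ are independent standard normals, independent of the data. The $\mathcal W$-distance between the law of $\mu+S$ and the conditional law of $\mu+Z^*$ has expectation at most $C\ell^{3/2}(K/N)^{1/(D+4)}$.*

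Both statements are proved in Appendix D, together with Theorem 2.

### 5.2 Top-$k$ Selection with Payloads

Let $D\ge2$. Write the points of $\mu+S$ as $(r_i,v_i)$, with score $r_i\in\mathbb R$ and payload $v_i\in\mathbb R^{D-1}$. Write those of $\mu+Z$ as $(r_i',v_i')$, and let $p,p'$ be the corresponding masks (1).

**Corollary 1.** *Under the assumptions of Theorem 2, there are a coupling and a random permutation $\pi$ such that*
$$
\mathbb E\max_i\Big(|v_i-v'_{\pi(i)}|+\sup_{0<k<n,\ t>0}t\,\Big|\log\frac{p_i}{p'_{\pi(i)}}\Big|\Big)\le C\ell^{3/2}(K/N)^\gamma .
$$

*Proof.* Suppose $\pi$ matches the clouds within $\varepsilon$. The threshold is symmetric, increasing in each score and translation-equivariant, so the two thresholds differ by at most $\varepsilon$. Since $\log\sigma$ is 1-Lipschitz, the expression in parentheses is at most $3\varepsilon$. Apply Theorem 2. $\square$

A single matching therefore serves all budgets and temperatures.

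### 5.3 What Cannot Be Improved

**Theorem 3 (Lower bounds).** *For every $D\ge1$ the following hold.*

*(a) For $2<q\le4$ and integers $1\le K\le N$, there is an instance of Theorem 2 with i.i.d. summands and $n\le2N$ for which $\mathcal W\ge c(K/N)^\gamma$.*

*(b) For integers $K\ge1$ and $0<\Delta\le K^{-1/2}$, there is an instance of Proposition 1(a) with $n\le2\Delta^{-2}$ for which $\mathcal W\ge c(K\Delta^2)^{1/(D+4)}$.*

*(c) For every power of two $n\ge2$ and every $\varepsilon>0$, there is a set loss $F$ such that every $G\in C^2$ with $\sup|G-F|\le c\varepsilon$ has $\sup_x\|\nabla^2G(x)\|_1\ge c\sqrt n/\varepsilon$.*

*(d) For every $N$, there are i.i.d. centered clouds with $n\le4N$ and $\|X_a\|=1$ such that $\mathbb E\|S-Z\|\ge c$ under every coupling.*

Since $M_t(x)\le n$, part (c) rules out any smaller power of $M_t$ in Theorem 1. Part (d) shows that relabelling is necessary. The proofs are in Appendix E.

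## 6 Conclusion

The kernel-noised mixture behind Fast LapSum yields a smooth surrogate for every Lipschitz loss on unordered points of fixed dimension. The number of items enters only through a logarithm in the approximation error, while curvature is controlled by the number of occupied cells. This gives Gaussian approximation of entire clouds, with optimal exponents under moment assumptions of order $2<q\le4$.

### 6.1 Limitations

Theorem 1 proves existence and gives no efficient way to evaluate $G$. The constants deteriorate with $D$, and the logarithmic factors are not claimed to be optimal. Theorem 2 is informative only when $K$ is much smaller than $N$, a restriction that Theorem 3(a) shows to be necessary. It applies to bounded summands, but we do not determine the best rate for that smaller class. Finally, converting our couplings into bounds on distribution functions requires anti-concentration for the statistic concerned.

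### AI Use and Reproducibility Statement

This work was produced by an AI system. It contains no experiments. The appendices give the remaining proofs, which have not been machine-checked.

# Appendix

## A Proof of Lemma 1

**Extension.** Let $W_\ell$ be the Wasserstein distance induced by $\|\cdot\|_{\mathbb B}$. By Birkhoff's theorem, some optimal plan between $\nu_x$ and $\nu_y$ is a permutation. Hence
$$
d_B(x,y)\le n^{1/\ell}W_\ell(\nu_x,\nu_y)\le eW_\ell(\nu_x,\nu_y).
$$
It follows that
$$
\bar F(U)=\inf_x\{F(x)+eW_\ell(\operatorname{Law}U,\nu_x)\}
$$
is finite and $e$-Lipschitz, and equals $F(x)$ when $U$ has law $\nu_x$.

**Two envelopes.** Define
$$
u(U)=\inf_{Y\in\mathbb B}\Big\{\bar F(Y)+\frac{\|U-Y\|_{\mathbb B}^2}{\ell}\Big\}+2\ell,\qquad
v(U)=\sup_{Y\in\mathbb B}\Big\{\bar F(Y)-\frac{\|U-Y\|_{\mathbb B}^2}{\ell}\Big\}-2\ell .
$$
Substituting $Y=U+Y'$ shows that both are $e$-Lipschitz. Since $es-s^2/\ell\le e^2\ell/4\le2\ell$ for all $s$,
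$$
\bar F-2\ell\le v\le\bar F\le u\le\bar F+2\ell .
$$
The space $\mathbb B$ is an $L_\ell$ space with $\ell\ge2$, so it satisfies (Ball et al., 1994)
$$
\|U+V\|_{\mathbb B}^2+\|U-V\|_{\mathbb B}^2\le2\|U\|_{\mathbb B}^2+2(\ell-1)\|V\|_{\mathbb B}^2 .
$$
Upper bounds on second differences pass to infima, and lower bounds pass to suprema. Thus $\Box_Vu\le2\|V\|_{\mathbb B}^2$ and $\Box_Vv\ge-2\|V\|_{\mathbb B}^2$.

**A function between them.** Call $g:\mathbb B\to\mathbb R$ admissible if it is $e$-Lipschitz, $g\le u$, and $\Box_Vg\ge-2\|V\|_{\mathbb B}^2$ for every $V$. The function $v$ is admissible. Let $w$ be the pointwise supremum of all admissible functions. Then $w$ is admissible and $v\le w\le u$, so $|w-\bar F|\le2\ell$.

For fixed $V$, consider
$$
g=\tfrac12\big(w(\cdot+V)+w(\cdot-V)\big)-\|V\|_{\mathbb B}^2 .
$$
It inherits the Lipschitz and second-difference conditions from $w$. It is at most $u$, because $w\le u$ and $\Box_Vu\le2\|V\|_{\mathbb B}^2$. So $g$ is admissible and $g\le w$. This is the remaining bound $\Box_Vw\le2\|V\|_{\mathbb B}^2$.

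**Dependence on the law.** If $T$ is an invertible measure-preserving map of $[0,1]$, then $U\mapsto U\circ T$ is a surjective linear isometry preserving $\bar F$. It therefore preserves $u$, the admissible class, and $w$.

Let $U,U'$ have the same law, and partition $\mathbb R^D$ into cubes of side $\delta$. The two preimages of each cube have equal measure, so some such $T$ matches all these preimages up to null sets. Then $|U\circ T-U'|\le\delta$ almost surely. Letting $\delta\to0$ gives $w(U)=w(U')$. $\square$

## B Proof of Lemma 2

By (3) and (4), $|\rho_a-\rho|\le r_0e^D(3e)^D\rho=\rho/2$. Also $\int\rho_a=1$. Thus $\rho_a$ is a probability density with moments of every order.

Suppose $a\pm z$ lie in the cube, and put $\zeta=\|z\|$. For $s\in[-1,1]$, let $\varrho_s=\rho_{a+sz}$. Define
$$
Q(y)=\sum_jz_j\lambda_j(c_j'-c_j)\int_0^1f\big(y-c_j-\theta(c_j'-c_j)\big)\,d\theta .
$$
Differentiating the integrand in $\theta$ shows that $\partial_s\varrho_s+\operatorname{div}Q=0$ in the sense of distributions. By (3) and (4), almost everywhere,
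$$
|Q|+\|\nabla Q\|+|\partial_s\varrho_s|\le C\zeta\rho,\qquad |\nabla\varrho_s|\le C\rho,\qquad \varrho_s\ge\rho/2 .
$$
The velocity field $V_s=Q/\varrho_s$ is locally Lipschitz, and the quotient rule gives
$$
|V_s|\le C\zeta,\qquad \|\nabla V_s\|\le C\zeta,\qquad |\partial_sV_s|\le C\zeta^2. \tag{7}
$$

Take $U_0\in\mathbb B$ with density $\varrho_0$, and solve $\dot U_s=V_s(U_s)$ forward and backward in time. A weakly continuous probability solution of the continuity equation with a bounded Lipschitz velocity is transported by its flow (Ambrosio et al., 2008, Proposition 8.1.8). Hence $U_s$ has density $\varrho_s$.

By (7), $|U_s-U_0|\le C\zeta$, and then $|\dot U_s-\dot U_0|\le C\zeta^2$. Integration gives
$$
|U_1-U_{-1}|\le C\zeta,\qquad |U_1+U_{-1}-2U_0|\le C\zeta^2 .
$$
The first bound yields $|h(a+z)-h(a-z)|\le C\zeta$, which is the Lipschitz claim. For the second claim, write
$$
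\Box_zh(a)=\Box_{U_1-U_0}w(U_0)+w(U_{-1})-w(2U_0-U_1).
$$
Lemma 1 bounds the first term in absolute value by $C\zeta^2$. The Lipschitz property of $w$ gives the same bound for the remaining difference. $\square$

## C Proof of Theorem 1

Take $t=1$ and $G_0$ as in (5). Rounding moves a point by at most one, and Laplace noise has $\mathbb B$-norm at most $C\ell$. Therefore $W_\ell(\rho^x,\nu_x)\le C\ell$, and Lemma 1 gives $|G_0-F|\le C\ell$.

**Local coordinates.** Fix $x$. Let $c(i)$ be a lattice point with $|x_i-c(i)|\le1/2$, and put $n_c=\#\{i:c(i)=c\}$. Let $j=(c,c')$ range over lattice pairs with $n_c>0$ and $|c-c'|\le1$. The number $m$ of these pairs is at most $9^DM_1(x)$. Put $\lambda_j=n_c/n$ and
$$
a_j(y)=\frac1{n_c}\sum_{i:\,c(i)=c}\big(\varphi(y_i-c')-\varphi(x_i-c')\big).
$$
Each $a_j$ is an average of functions of single points, so
$$
a(x)=0,\qquad \|\nabla a_j\|_1+\|\nabla^2a_j\|_1\le C. \tag{8}
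$$

If $\|y-x\|<1/2$ and $\varphi(y_i-c')\ne0$, then $|c'-c(i)|<2$, and hence $|c'-c(i)|\le1$. For such $y$, we get $\sum_{c'}a_{(c,c')}(y)=0$ for every occupied $c$, and
$$
\rho^y=\rho^x+\sum_{j=(c,c')}a_j(y)\lambda_j\big(f(\cdot-c')-f(\cdot-c)\big).
$$
Moreover, by (3),
$$
\sum_{j=(c,c')}\lambda_jf(\cdot-c)=\frac{3^D}n\sum_if(\cdot-c(i))\le(3e)^D\rho^x .
$$
Lemma 2 therefore applies with $\rho=\rho^x$. By (8), there is $c_0\in(0,1/2)$, depending only on $D$, such that $\|a(y)\|\le r_0/2$ and $G_0(y)=h(a(y))$ whenever $\|y-x\|\le c_0$.

**The Hessian in local coordinates.** Let $h_\delta$ be a mollification of $h$ at radius $\delta<r_0/4$. On $\{\|a\|\le r_0/2\}$, we have $\|\nabla h_\delta\|_1\le C$, and $H=\nabla^2h_\delta(a)$ satisfies $|z^\top Hz|\le C\|z\|^2$. Polarization gives $\|Hz\|_1\le C$ for every sign vector $z$. Averaging over uniform signs and applying Khintchine's inequality,
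$$
C\ge\sum_j\mathbb E|(Hz)_j|\ge\frac1{\sqrt2}\sum_j\Big(\sum_{j'}H_{jj'}^2\Big)^{1/2}\ge\frac{\|H\|_1}{\sqrt{2m}} .
$$
On $\{\|y-x\|\le c_0\}$, the chain rule and (8) now give $\|\nabla(h_\delta\circ a)\|_1\le C$ and
$$
\|\nabla^2(h_\delta\circ a)\|_1\le\sum_{j,j'}|H_{jj'}|\,\|\nabla a_j\|_1\|\nabla a_{j'}\|_1+\sum_j|\partial_jh_\delta|\,\|\nabla^2a_j\|_1\le C\sqrt{M_1(x)}. \tag{9}
$$

**The surrogate.** Fix a smooth permutation-invariant probability density $\psi$ supported in $\{\|y\|\le c_0/2\}$, and set $G=G_0*\psi$. This function is smooth and permutation-invariant, and $|G-F|\le C\ell$.

On the ball above, $h_\delta\circ a\to G_0$ uniformly. Therefore
$$
\nabla^2G(x)=\lim_{\delta\to0}\big((h_\delta\circ a)*\nabla^2\psi\big)(x)=\lim_{\delta\to0}\big(\nabla^2(h_\delta\circ a)*\psi\big)(x).
$$
The Hessian bound follows from (9). The gradient bound follows in the same way. $\square$

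## D Gaussian Approximation: Replacement, Transfer, and Truncation

A *test function* is a smooth function with bounded first and second derivatives. Put $\kappa(G)=\sup_x\|\nabla^2G(x)\|_1$.

We use two standard facts. For independent centered vectors $Y_i\in\mathbb R^m$ and $s\in\{2,4\}$, symmetrization and Hoeffding's inequality give
$$
\mathbb E\Big\|\sum_iY_i\Big\|^s\le C(\log2m)^{s/2}\,\mathbb E\Big(\sum_i\|Y_i\|^2\Big)^{s/2}. \tag{10}
$$
For centered Gaussians with covariances $\Sigma,\Sigma'$ and $G\in C^2$ with bounded Hessian, Gaussian interpolation gives
$$
|\mathbb EG(Z)-\mathbb EG(Z')|\le\tfrac12\kappa(G)\|\Sigma-\Sigma'\|. \tag{11}
$$

### Replacement Using Two Derivatives

**Lemma 3.** *Let $\xi_1,\dots,\xi_N$ be independent centered clouds with $\beta=\sum_a\mathbb E\|\xi_a\|^4<\infty$. Let $Z$ be centered Gaussian with the covariance $\Sigma$ of their sum. For every test function $G$,*
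$$
\Big|\mathbb EG\Big(\sum_a\xi_a\Big)-\mathbb EG(Z)\Big|\le C\ell^{3/2}\kappa(G)\sqrt\beta .
$$

*Proof.* **Step 1: random signs.** Let $Y_1,\dots,Y_N$ be independent clouds with finite fourth moments. Let $R$ be an integrable cloud, possibly dependent on them. Let $\eta_a$ be independent uniform signs and let $Z_\Gamma$ be centered Gaussian with covariance $\Gamma=\sum_a\mathbb EY_aY_a^\top$, both independent of $(R,Y_1,\dots,Y_N)$. We claim that
$$
\Big|\mathbb EG\Big(R+\sum_a\eta_aY_a\Big)-\mathbb EG(R+Z_\Gamma)\Big|\le C\kappa(G)\Big(\ell\sum_a\mathbb E\|Y_a\|^4\Big)^{1/2}. \tag{12}
$$

Take independent standard Brownian motions $B_a$, independent of everything else, with exit times $\tau_a$ from $(-1,1)$. The function $\theta(s)=\Pr(\tau_a>s)$ is continuous, decays exponentially, and has integral one. Define
$$
P_s=R+\sum_aB_a(s\wedge\tau_a)Y_a,\qquad \Phi(s,x)=\mathbb EG\Big(x+\Big(\int_s^\infty\theta\Big)^{1/2}Z_\Gamma\Big).
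$$
Then $\partial_s\Phi=-\frac12\theta(s)\langle\Gamma,\nabla^2\Phi\rangle$ and $\|\nabla^2\Phi\|_1\le\kappa(G)$.

Apply Itô's formula to $\Phi(s,P_s)$. The stochastic integral has mean zero because $\nabla\Phi$ is bounded. Let the terminal time tend to infinity, using dominated convergence. Since the $B_a(\tau_a)$ are uniform signs, the difference in (12) equals
$$
\frac12\int_0^\infty\mathbb E\langle\nabla^2\Phi(s,P_s),E_s\rangle\,ds,\qquad E_s=\sum_a\mathbf 1_{\{\tau_a>s\}}Y_aY_a^\top-\theta(s)\Gamma .
$$
The matrix $E_s$ is a sum of independent centered matrices. By (10),
$$
\mathbb E\|E_s\|\le C\Big(\ell\,\theta(s)\sum_a\mathbb E\|Y_a\|^4\Big)^{1/2}.
$$
As $\int_0^\infty\sqrt\theta<\infty$, this proves (12).

**Step 2: general summands.** For each $a$, take an i.i.d. sequence of copies of $\xi_a$, with all sequences and $Z$ independent. Let $A_a^m$ be the average of the first $2^m$ copies, and put $Y_a^m=A_a^{m-1}-A_a^m$ for $m\ge1$.

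Exchanging the two halves of those $2^m$ copies preserves $A_a^m$ and reverses $Y_a^m$. Hence $\sum_aA_a^{m-1}$ has the same law as $\sum_aA_a^m+\sum_a\eta_aY_a^m$. Each $Y_a^m$ is $2^{-m}$ times a signed sum of $2^m$ copies. Using (10) for the fourth moment,
$$
\sum_a\mathbb EY_a^m(Y_a^m)^\top=2^{-m}\Sigma,\qquad \mathbb E\|Y_a^m\|^4\le C\ell^24^{-m}\,\mathbb E\|\xi_a\|^4 .
$$

Put $I_m=\mathbb EG\big(\sum_aA_a^m+\sqrt{1-2^{-m}}\,Z\big)$. Applying (12) with $R=\sum_aA_a^m+\sqrt{1-2^{1-m}}\,Z$ gives
$$
|I_{m-1}-I_m|\le C2^{-m}\ell^{3/2}\kappa(G)\sqrt\beta .
$$
Finally, $I_0=\mathbb EG(\sum_a\xi_a)$, and $I_m\to\mathbb EG(Z)$ because $G$ is Lipschitz and $A_a^m\to0$ in $L_1$. Summing over $m$ completes the proof. $\square$

### From Test Functions to Couplings

**Lemma 4.** *Let $Z$ be a centered Gaussian cloud with coordinate variances at most one, let $U$ be an integrable cloud, and let $\delta>0$. Suppose that $|\mathbb EG(U)-\mathbb EG(Z)|\le\ell^2\delta\,\kappa(G)$ for every test function $G$. If $M_1(\mu)\le K$, then*
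$$
\mathcal W(\mu+U,\mu+Z)\le C\ell^{3/2}\big((K\delta^2)^{1/(D+4)}+\sqrt\delta\big).
$$

*Proof.* Choose $L=C\sqrt\ell\ge1$ such that $\mathbb E(\|Z\|-L)_+\le1/n$. The function
$$
s\mapsto\tau\log\Big(1+\sum_{j=1}^{nD}\big(e^{(s_j-L)/\tau}+e^{(-s_j-L)/\tau}\big)\Big)
$$
is within $C\ell\tau$ of $(\|s\|-L)_+$ and has $\kappa\le2/\tau$. Taking $\tau=\sqrt{\ell\delta}$ gives
$$
\mathbb E(\|U\|-L)_+\le1/n+C\ell^{3/2}\sqrt\delta. \tag{13}
$$

Put $\eta=(K\delta^2)^{1/(D+4)}$. If $\eta\ge1$, the claim follows from (13) and $\mathcal W\le\mathbb E\|U\|+\mathbb E\|Z\|$. Assume $\eta<1$, fix a set loss $F$, and take $G$ from Theorem 1 with $t=L\eta$.

If $\eta\le1/n$, let $\chi$ be the identity. Otherwise, let $\chi:\mathbb R\to[-2L,2L]$ be smooth, equal to the identity on $[-L,L]$, with $0\le\chi'\le1$ and $|\chi''|\le C/L$. Apply $\chi$ coordinatewise. In both cases, for every $s$,
$$
M_t(\mu+\chi(s))\le CK\eta^{-D}.
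$$
In the first case this follows from $M_t\le n\le\eta^{-1}$. In the second, the points lie in $K$ cubes of side $1+4L$.

By Theorem 1 and the chain rule, $\tilde G(s)=G(\mu+\chi(s))$ is a test function with $\kappa(\tilde G)\le C\sqrt K\eta^{-D/2}/t$. Since $\delta\sqrt K=\eta^{2+D/2}$,
$$
|\mathbb E\tilde G(U)-\mathbb E\tilde G(Z)|\le C\ell^2\eta/L\le C\ell^{3/2}\eta .
$$
Also,
$$
|\tilde G(s)-F(\mu+s)|\le C\ell^{3/2}\eta+\|\chi(s)-s\|.
$$
The last term vanishes in the first case. In the second it is at most $(\|s\|-L)_+$, whose expectations at $U$ and $Z$ are at most $\eta+C\ell^{3/2}\sqrt\delta$. Taking the supremum over $F$ in (2) proves the lemma. $\square$

### Proof of Theorem 2

Put $\xi_a=X_a/\sqrt N$ and $\varepsilon=(K/N)^\gamma$. By (6), $\sum_a\mathbb E\|\xi_a\|^2\le1$, so $\mathbb E\|S\|+\mathbb E\|Z\|\le C\sqrt\ell$. This settles the case $\varepsilon\ge1$.

For $\varepsilon<1$, set $\tau^2=\varepsilon^{D+2}/K$. The definition of $\gamma$ gives $N\tau^2=\varepsilon^{-4/(q-2)}$, and hence
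$$
\tau^{2-q}\sum_a\mathbb E\|\xi_a\|^q\le(N\tau^2)^{1-q/2}=\varepsilon^2 .
$$
Let $\xi_a'$ be $\xi_a\mathbf 1_{\{\|\xi_a\|\le\tau\}}$ minus its mean, and put $\xi_a''=\xi_a-\xi_a'$. Then
$$
\sum_a\mathbb E\|\xi_a''\|^2\le4\varepsilon^2,\qquad \sum_a\mathbb E\|\xi_a'\|^4\le16\tau^2\varepsilon^2=16\varepsilon^{D+4}/K .
$$
Let $S',S''$ be the corresponding sums, and let $(Z',Z'')$ be centered Gaussian with their joint covariance. Then $Z'+Z''$ has the law of $Z$. By (10) and the Gaussian maximal inequality,
$$
\mathbb E\|S''\|+\mathbb E\|Z''\|\le C\sqrt\ell\,\varepsilon .
$$

The coordinate variances of $Z'$ are at most one. By Lemma 3, the pair $(S',Z')$ satisfies the hypothesis of Lemma 4 with $\delta=C(\varepsilon^{D+4}/K)^{1/2}$. Thus $\mathcal W(\mu+S',\mu+Z')\le C\ell^{3/2}\varepsilon$. The triangle inequality finishes the proof. $\square$

### Proof of Proposition 1

For (a), apply (11) and Lemma 4 with $\delta=\Delta$, noting that $\sqrt\Delta\le(K\Delta^2)^{1/(D+4)}$.

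For (b), the conditional covariance of $Z^*$ is $\hat\Sigma=N^{-1}\sum_aX_aX_a^\top-\bar X\bar X^\top$. If $\Sigma$ is the covariance of $S$, then (10) gives
$$
\mathbb E\|\hat\Sigma-\Sigma\|\le C\sqrt{\ell/N}+C\ell/N\le C\ell^2N^{-1/2}.
$$
Conditionally on the data, apply (11) and Lemma 4 with $U=Z^*$ and $\delta=\|\hat\Sigma-\Sigma\|/\ell^2$. When $\delta=0$ the two laws coincide. The resulting bound is concave in $\delta$, so its expectation is at most $C\ell^{3/2}(K/N)^{1/(D+4)}$. Combine this with Theorem 2. $\square$

## E Proof of the Lower Bounds

Identify $u\in\mathbb R^n$ with the cloud whose $i$-th point is $(u_i,0,\dots,0)$. All four bounds follow from one lemma.

**Lemma 5.** *Let $n$ be even, and let the points of $\mu$ have pairwise distances at least $\varepsilon$. Let $g$ be standard Gaussian in $\mathbb R^n$. Suppose $U\in\mathbb R^n$ satisfies $\mathbb EU_i^2\le2$ for all $i$. Suppose also that, with probability at least $9/10$, $U$ lies in a fixed union of at most $2^n$ subspaces of dimension at most $n/2$. Then*
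$$
\mathcal W(\mu+\varepsilon U,\mu+\varepsilon g)\ge c\varepsilon .
$$

*Proof.* Fix any coupling. By Markov's inequality, with probability at least $7/10$, the vector $U$ lies in the union and $\|U\|_1+\|g\|_1\le15n$. On this event, suppose that a permutation $\pi$ satisfies
$$
|(\mu+\varepsilon g)_i-(\mu+\varepsilon U)_{\pi(i)}|\le c_1\varepsilon\quad\text{for all }i,
$$
where $c_1\le1$ will be chosen below. Then $\sum_i|\mu_i-\mu_{\pi(i)}|\le16n\varepsilon$. The number of permutations with this last property is at most
$$
e^{16n}\prod_i\sum_je^{-|\mu_i-\mu_j|/\varepsilon}\le C^n,
$$
because the points are $\varepsilon$-separated in $\mathbb R^D$.

Comparing first coordinates now shows that $g$ lies within Euclidean distance $c_1\sqrt n$ of one of at most $(2C)^n$ fixed affine subspaces of dimension at most $n/2$. For each subspace, project onto $n/2$ directions orthogonal to it. Bounding the Gaussian density by its maximum shows that this has probability at most
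$$
(2\pi)^{-n/4}(4\pi e/n)^{n/4}(c_1\sqrt n)^{n/2}=(2ec_1^2)^{n/4}.
$$
Choose $c_1=c_1(D)$ so small that $(2C)^n(2ec_1^2)^{n/4}\le1/5$ for all $n\ge2$. The bottleneck distance then exceeds $c_1\varepsilon$ with probability at least $1/2$. $\square$

For a power of two $n\ge2$, let $H$ be the Sylvester–Hadamard matrix. It is symmetric with entries $\pm1$, has trace zero, and satisfies $H^2=nI$. Let $h_1,h_2,\dots$ be independent uniformly chosen rows of $H$, each multiplied by an independent uniform sign. They are centered and have covariance $I$.

In (a) and (b), given $\varepsilon\in(0,1]$, let $n$ be the largest power of two not exceeding $\max(2,K\varepsilon^{-D})$. Then
$$
\tfrac12K\varepsilon^{-D}\le n\le2K\varepsilon^{-D}.
$$
Choose the points of $\mu$ from grids of spacing $\varepsilon$ in $K$ distant unit cubes. They are $\varepsilon$-separated, and $M_1(\mu)\le K$.

**Proof of (a).** Take $\varepsilon=(K/N)^\gamma$. Then $K\varepsilon^{-D}=N\varepsilon^{2q/(q-2)}$, so $n\le2N$. Put $m=n/20$, take Bernoulli variables $\theta_a$ with mean $m/N$, independent of each other and of the $h_a$, and set
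$$
X_a=\varepsilon\sqrt{N/m}\;\theta_ah_a .
$$
Then $S=\varepsilon U$, where $U$ has covariance $I$. With probability at least $9/10$, at most $n/2$ of the $\theta_a$ are nonzero, and $U$ lies in the span of at most $n/2$ rows of $H$. Lemma 5 gives $\mathcal W(\mu+S,\mu+Z)\ge c\varepsilon$. Moreover,
$$
\mathbb E\|X_a\|^q=\varepsilon^q(N/m)^{q/2-1}\le40^{q/2-1}\le7^q .
$$
Dividing $\mu$ and every $X_a$ by $7$ gives (6) and preserves $M_1(\mu)\le K$.

**Proof of (b).** Take $\varepsilon=(K\Delta^2)^{1/(D+4)}$, so that $n\le2\varepsilon^4/\Delta^2\le2\Delta^{-2}$. Let $U$ be centered Gaussian with covariance $I+H/\sqrt n$. This matrix has eigenvalues $0$ and $2$, each with multiplicity $n/2$, so Lemma 5 applies. The covariances of $\varepsilon U$ and $\varepsilon g$ differ entrywise by at most $\varepsilon^2/\sqrt n\le\sqrt2\Delta$. Dividing both clouds by $2$ gives the required instance.

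**Proof of (c).** Take any $\varepsilon$-separated cloud $\mu$ of $n$ points, and $U$ as in (b). By Lemma 5 and (2), there are a constant $c_2=c_2(D)>0$ and a set loss $F$ with
$$
\mathbb EF(\mu+\varepsilon U)-\mathbb EF(\mu+\varepsilon g)\ge c_2\varepsilon .
$$
If $\sup|G-F|\le c_2\varepsilon/4$ and $\kappa(G)<\infty$, then (11) gives $c_2\varepsilon/2\le\kappa(G)\varepsilon^2/(2\sqrt n)$. Thus $\kappa(G)\ge c_2\sqrt n/\varepsilon$.

**Proof of (d).** Take a power of two $n\in[2N,4N)$ and put $X_a=h_a$. Then $S$ has covariance $I$ and lies in the span of at most $n/2$ rows of $H$. For any $1$-separated $\mu$ and any coupling, Lemma 5 gives
$$
\mathbb E\|S-Z\|\ge\mathcal W(\mu+S,\mu+Z)\ge c .\qquad\square
$$
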